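\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,bm,geometry,hyperref}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
{\theoremstyle{remark}\newtheorem{remark}{Remark}}
\newcommand{\pp}{\partial}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\dD}{d_{\mathcal{D}}}
\newcommand{\vphi}{\bm{\phi}}
\newcommand{\vTheta}{\bm{\Theta}}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Weight thresholds for deep least squares]{Sharp weight thresholds for the deep least-squares method with finite differences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The deep first-order system least squares method of Bersetche and Borthagaray is analyzed with exact derivatives and bounded network parameters, but it is implemented with central differences of step $h$. We determine how fast the parameter bound may grow as $h\to0$. We treat the Poisson--Dirichlet problem in dimension $d\ge2$, with one-hidden-layer $\tanh$-type networks of any width, a smooth distance function, and an exactly integrated loss. If the parameters have norm at most $h^{-\alpha}$, then all approximate minimizers converge in $H^1\times H(\Div)$ when $\alpha<2/3$, and this fails when $\alpha>2/3$. Above a larger exponent $\alpha_*$ the boundary condition is lost altogether, although every trial function satisfies it exactly: every solution of the differential equation is a local limit of approximate minimizers. Below $\alpha_*$, these converge to the correct solution in the sense of distributions. We prove that $\alpha_*=3/2$ for boxes aligned with the axes and $\alpha_*=(d+3)/4$ for smooth uniformly convex domains, whereas $\alpha_*=1$ if the boundary is connected and has a flat piece whose normal is not parallel to a vector in $\{-1,0,1\}^d$.
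\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Many neural network solvers for PDEs minimize a residual or an energy evaluated at scattered points \cite{E18,DGM18,PINN}. Among them, first-order system least squares (FOSLS) methods \cite{Cai20,BB} need only first derivatives, and their loss is equivalent to the squared error. Bersetche and Borthagaray \cite{BB} combine this formulation with Monte Carlo quadrature and, following \cite{Berg18}, build the boundary conditions into the trial functions. Their convergence result \cite[Theorem 3.3]{BB} concerns one-hidden-layer networks whose parameters satisfy $|\vTheta|\le R$. It accounts for quadrature, and it allows any sufficiently large $R$.

Their algorithm involves one more discretization: derivatives are replaced by central differences with a step $h$ \cite[Section 2.2]{BB}. In this work we determine how far the convergence result extends to that setting.

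Let $\Omega\subset\R^d$, $d\ge2$, be a bounded Lipschitz domain with connected boundary, and let $f\in L^2(\Omega)$. We consider
\begin{equation}\label{eq:problem}
-\Delta u_0=f\ \text{ in }\Omega,\qquad u_0=0\ \text{ on }\pp\Omega,\qquad \vphi_0:=\nabla u_0 .
\end{equation}
Writing $\|\cdot\|$ for the $L^2(\Omega)$ norm, the functional $\calL(u,\vphi):=\|\vphi-\nabla u\|^2+\|\Div\vphi+f\|^2$ satisfies \cite{Cai94}
\begin{equation}\label{eq:coercive}
\|u-u_0\|_{H^1(\Omega)}^2+\|\vphi-\vphi_0\|_{H(\Div;\Omega)}^2\le C\calL(u,\vphi)
\qquad\forall (u,\vphi)\in H^1_0(\Omega)\times H(\Div;\Omega).
\end{equation}
Set $D_iF(x):=(F(x+he_i)-F(x-he_i))/(2h)$, and let $\nabla_h$, $\Div_h$ and $\Delta_h=\Div_h\nabla_h$ be the resulting difference operators. As the number of quadrature points grows, the implemented loss tends to
\begin{equation}\label{eq:loss}
\calL_h(u,\vphi):=\|\vphi-\nabla_hu\|^2+\|\Div_h\vphi+f\|^2 .
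\end{equation}
We take $R=h^{-\alpha}$ and ask whether $\calL_h\to0$ forces convergence to the solution of \eqref{eq:problem}. Under the assumptions of Section \ref{sec:setting} on the activation and the distance function, it does when $\alpha$ is below the following exponents, and it does not when $\alpha$ is above them.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{llc}
\hline
Convergence & Domain & Exponent\\
\hline
$(u,\vphi)$ in $H^1\times H(\Div)$ & any & $2/3$\\
$(u,\vphi)$ in $H^1\times L^2$ & any & $1$\\
$u$ in distributions & with an oblique flat piece of boundary & $1$\\
$u$ in distributions & box aligned with the axes & $3/2$\\
$u$ in distributions & smooth and uniformly convex & $(d+3)/4$\\
\hline
\end{tabular}
\end{center}
Here a direction is \emph{oblique} if it is not parallel to a vector in $\{-1,0,1\}^d$, and a flat piece is oblique if its normal is. Above the last three exponents, every solution of $-\Delta u=f$ is a local limit, whatever its boundary values. The experiments in \cite{BB} are posed on cubes aligned with the axes. A generic rotation of such a cube lowers its exponent from $3/2$ to $1$.

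An example shows the main mechanism. Let $d=2$, $\varphi=(1+\sqrt5)/2$, and
\begin{equation}\label{eq:golden}
U(x)=1-\varphi^{-T}\cos(\pi T/2),\qquad T=(x_1+2x_2)/h .
\end{equation}
Because $\varphi^2+\varphi^{-2}=3$ and $\varphi^4+\varphi^{-4}=7$, we have $\Delta_hU=0$. Moreover, $U$ vanishes on the line $x_1+2x_2=0$ and tends to $1$ on one side of it as $h\to0$. Thus a boundary layer that \eqref{eq:loss} does not see can change the boundary value. We show that layers of this kind exist in every oblique direction, and we estimate the size of the networks that represent them. In the remaining directions we use periodic perturbations, which are more expensive. The matching convergence results are proved by duality.

It is known that residual losses can have spurious minimizers. The examples in \cite[Section 6]{BB} and \cite{Rivera,Doumeche} exploit the gaps between quadrature points, and Doum\`eche, Biau and Boyer \cite{Doumeche} restore consistency by a ridge penalty. The work closest to ours is that of Langer \cite{Langer}. He proves that, for sufficiently wide networks, collocation losses with exact derivatives or with finite differences have infinitely many minimizers whenever they have one. These examples rest on the finiteness of the point set. Ours persist under exact integration and exact boundary conditions, and we are not aware of an earlier sharp relation between the weights and the difference step.

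Several of our tools are classical. The normal mode analysis of difference schemes near a boundary is developed in \cite{GKS}, and central differences are well known to ignore $2h$-periodic functions. Boundary layers that depend on the arithmetic of the normal also occur in homogenization \cite{GVM}. We construct networks by discretizing ridgelet representations \cite{Murata,Candes}, and on convex boundaries we select directions as in Dudley's approximation of convex bodies by polytopes \cite{Dudley}.

\subsection*{Organization of the paper}
Section \ref{sec:description} fixes the setting, states the results, and estimates the cost of representing a thin layer by a network. Section \ref{sec:energy} deals with the energy norms. In Section \ref{sec:loss} we construct approximate minimizers with wrong boundary values, and in Section \ref{sec:below} we show that the exponents of these constructions are optimal. Section \ref{sec:conclusion} contains some concluding remarks.

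\section{Description of the method and main results}\label{sec:description}

\subsection{Trial functions}\label{sec:setting}
We assume that $\sigma'$ is a Schwartz function, $\int\sigma'\ne0$, and $\sigma(0)=0$. The model case is $\sigma=\tanh$. A \emph{network} is a finite sum
\[
v(x)=\sum_jb_j\,\sigma(a_j\cdot x+c_j),
\]
of any width, with scalar or vector coefficients $b_j$. We fix a distance function $\dD\in C^\infty(\R^d)$ that is positive in $\Omega$, vanishes on $\pp\Omega$, and has nonzero gradient wherever $\pp\Omega$ is smooth. Examples are $1-|x|^2$ for the unit ball and $\prod_ix_i(1-x_i)$ for the unit cube.

As in \cite{BB}, the \emph{trial pairs} are $(u,\vphi)=(\dD v,\vphi)$, where $v$ is a scalar network and $\vphi$ is a vector network. The same formulas are used at stencil points outside $\Omega$. We denote by $|\vTheta|$ the Euclidean norm of all the parameters, so that $|\vTheta|^2$ is additive when networks are added.

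Networks are dense in $C^1$ on compact sets \cite{Hornik}. Since $C_c^\infty(\Omega)$ is dense in $H^1_0(\Omega)$ and smooth fields are dense in $H(\Div;\Omega)$, the trial pairs are dense in $H^1_0(\Omega)\times H(\Div;\Omega)$.

\begin{definition}[minimizing family]
Let $\alpha>0$. Trial pairs $(u_h,\vphi_h)$ with parameters $\vTheta_h$, defined for all small $h>0$, form a \emph{minimizing family of order $\alpha$} if $|\vTheta_h|\le h^{-\alpha}$ and $\calL_h(u_h,\vphi_h)\to0$ as $h\to0$.
\end{definition}

On a fixed trial pair we have $\calL_h\to\calL$. By density and a diagonal argument, there are minimizing families of every order that converge to $(u_0,\vphi_0)$ in $H^1(\Omega)\times H(\Div;\Omega)$. In particular, the infimum of $\calL_h$ over $|\vTheta|\le h^{-\alpha}$ tends to zero. Minimizing families are therefore those that attain this infimum asymptotically, as required in \cite[Theorem 3.3]{BB}.

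\subsection{Main results}
We call $\Omega$ \emph{uniformly convex} if it is convex and $\pp\Omega$ is a $C^\infty$ hypersurface with positive principal curvatures.

\begin{theorem}[convergence in the energy norms]\label{teo:energy}
Let $\alpha>0$.
\begin{enumerate}
\item[(i)] If $\alpha<1$, every minimizing family of order $\alpha$ converges to $(u_0,\vphi_0)$ in $H^1(\Omega)\times[L^2(\Omega)]^d$. If $\alpha>1$, there is one with $\|\nabla u_h-\nabla u_0\|\not\to0$.
\item[(ii)] If $\alpha<2/3$, every minimizing family of order $\alpha$ converges to $(u_0,\vphi_0)$ in $H^1(\Omega)\times H(\Div;\Omega)$. If $\alpha>2/3$, there is one with $\|\Div\vphi_h+f\|\not\to0$.
\end{enumerate}
\end{theorem}

\begin{theorem}[critical exponent for the boundary condition]\label{teo:main}
Assume that one of the following cases holds, and set
\[
\alpha_*:=\begin{cases}
1&\text{if $\pp\Omega$ contains a relatively open flat piece with oblique normal,}\\
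3/2&\text{if $\Omega$ is a box with edges parallel to the axes,}\\
(d+3)/4&\text{if $\Omega$ is uniformly convex.}
\end{cases}
\]
\begin{enumerate}
\item[(i)] If $\alpha<\alpha_*$, every minimizing family of order $\alpha$ satisfies $u_h\to u_0$ in the sense of distributions on $\Omega$.
\item[(ii)] If $\alpha>\alpha_*$, then for every $u\in H^1_{loc}(\Omega)$ with $-\Delta u=f$ there is a minimizing family of order $\alpha$ such that $u_h\to u$ in $L^2_{loc}(\Omega)$.
\end{enumerate}
\end{theorem}

From now on $R:=h^{-\alpha}$ and $H:=h^{-\eps}$, where $\eps>0$ is small and is chosen in terms of $\alpha$ and $d$. Estimates are meant for $h$ small enough. In a factor $H^C$, the exponent $C$ depends only on $d$.

\subsection{Approximation properties of neural networks}
Our convergence proofs use the bound on the parameters through the following splitting.

\begin{lemma}[slow and steep neurons]\label{lem:split}
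Let $v$ be a network with $|\vTheta|\le R$, and let $K\ge1$. Call a neuron \emph{steep} if $|a_j|>K$, and let $v_K$ be the sum of the other terms of $v$. Then, on any fixed bounded set,
\[
\|v_K\|_{C^l}\le C_lR^2K^l\quad(l\ge0),\qquad \#\{j:|a_j|>K\}\le R^2K^{-2},\qquad \sum_{|a_j|>K}|b_j|\le R^2K^{-1}.
\]
\end{lemma}
\begin{proof}
Use $|\sigma(a\cdot x+c)|\le C(|a|+|c|)$, $\sum_j|b_j|(|a_j|+|c_j|)\le R^2$ and $\sum_j|a_j|^2\le R^2$.
\end{proof}

Next, let $\Sigma$ be either a hyperplane meeting a fixed ball (the \emph{flat case}, where we set $\gamma:=0$) or the boundary of a uniformly convex $\Omega$ (the \emph{curved case}, where $\gamma:=(d-1)/2$). We use coordinates $x=y+t\nu(y)$, where $y\in\Sigma$ and $\nu$ is a unit normal. On $\pp\Omega$ we always take the inward normal. In the curved case these coordinates are used on a thin collar of $\Sigma$.

\begin{definition}[layer]
A function $V$, depending on $h$, is a \emph{$\delta$-layer} along $\Sigma$ if it is supported in a fixed compact subset of the coordinate region and
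\[
|\pp_y^\beta\pp_t^lV|\le C_{\beta,l}\,(\delta+|t|)^{-1-l}\qquad\forall\beta,l,
\]
with constants independent of $h$ and $\delta$.
\end{definition}

In the curved case we need the stationary phase formula for surface measures \cite[Sections 1.1 and 1.2]{Sogge}. If a uniformly convex body has support function $\Pi$, the Fourier transform of a smooth density on its boundary equals $e^{-i\Pi(\xi)}a_+(\xi)+e^{i\Pi(-\xi)}a_-(\xi)$ for $|\xi|$ bounded away from zero. Here $|\pp^\beta a_\pm|\le C_\beta|\xi|^{-\gamma-|\beta|}$, and $a_\pm$ depend smoothly on parameters, with the same bounds.

Let $\Pi$ be the support function of $\Omega$. The parallel surface at distance $t$ has support function $\Pi(\xi)-t|\xi|$. Consider $G(x)=F(y,t/\delta)$, with $F$ in a bounded subset of $C_c^\infty(\Sigma\times\R)$. We apply the formula on each parallel surface and integrate by parts in $t/\delta$ to obtain
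\begin{equation}\label{eq:stationary}
\widehat G(\xi)=e^{-i\Pi(\xi)}A_+(\xi)+e^{i\Pi(-\xi)}A_-(\xi),\qquad
|\pp^\beta A_\pm(\xi)|\le C_{\beta,l}\,\delta\,|\xi|^{-\gamma-|\beta|}(1+\delta|\xi|)^{-l}.
\end{equation}

\begin{lemma}[cost of a layer]\label{lem:cost}
Let $V$ be a $\delta$-layer, with $h^2\le\delta\le1$ in the flat case and $h\le\delta\le1$ in the curved case. For every $q>0$ there is a network $\widetilde V$ with at most $H^C\delta^{-\gamma}$ neurons such that
\[
|\vTheta|^2\le H^C\delta^{-2-\gamma},\qquad |V-\widetilde V|\le h^q\ \text{ on }\ \Omega_h:=\{x:\dist(x,\Omega)\le h\}.
\]
\end{lemma}
\begin{proof}
A dyadic partition of unity in $t$ writes $V$ as a sum of $O(|\log h|)$ terms $\delta_i^{-1}F_i(y,t/\delta_i)$, with $\delta\le\delta_i\le C$ and $F_i$ bounded in $C_c^\infty$. It thus suffices to approximate $G=F(y,t/\delta)$, to any power of $h$, by $H^C\delta^{-\gamma}$ neurons with $|b_j|\le H^C$ and $|a_j|,|c_j|\le H^C/\delta$. We allow complex $b_j$ and take real parts at the end. Fix $\tau_0>0$ with $\widehat{\sigma'}\ne0$ on $[-\tau_0,\tau_0]$, and $\vartheta\in C_c^\infty((\tau_0/4,\tau_0))$ with $\sum_{K\in2^{\mathbb Z}}\vartheta(\tau/K)=1$ for $\tau>0$.

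\emph{Step 1: discretization.} Consider an integral
\begin{equation}\label{eq:ridge}
\int_{\R^{d-1}}g\big(\eta,\ell(\eta,x)\big)\,d\eta .
\end{equation}
We assume that $g$ ranges over a bounded set of Schwartz functions, and that its Fourier transform in the last variable is supported in $\{\tau_0/4\le|\tau|\le\tau_0\}$. We also assume that $\ell$ is affine in $x$ and that, for some $L\ge1$,
\begin{equation}\label{eq:phase}
|\pp_\eta^\beta\ell|\le C_\beta L^{|\beta|}(1+|\ell|)\qquad\text{for }x\in\Omega_h
\end{equation}
on the $\eta$-support of $g$. The $l$-th derivatives of the integrand are then $O(L^l)$ in $L^1(d\eta)$. By Poisson summation, the trapezoidal rule with step $(LH)^{-1}$, truncated to $|\eta|\le H$, has error $O(H^{-l})$ for every $l$.

For each node $\eta$, define a Schwartz function $b$ by $\widehat b(\tau)=i\tau\,\widehat g(\eta,\tau)/\widehat{\sigma'}(\tau)$. Then
\[
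g(\eta,s)=\int_\R b(r)\sigma(s-r)\,dr,
\]
because both sides vanish at infinity and have the same derivative. The trapezoidal rule in $r$ with step $H^{-1}$, truncated to $|r|\le H$, also has error $O(H^{-l})$, uniformly in $s$. Hence \eqref{eq:ridge} is approximated to any power of $h$ by $H^CL^{d-1}$ neurons $\sigma(\ell(\eta,x)-r)$ with coefficients $O(L^{1-d})$.

\emph{Step 2: flat case.} Let $G_K$ be obtained by inserting $\vartheta(|\tau|/K)$ in the inversion formula for $\widehat F(\xi',\tau)$. The pieces with $K>H$ add up to $O(H^{-l})$ for every $l$, and those with $K<h^{q'}$ add up to $O(h^{q'})$. For the $O(|\log h|)$ remaining pieces, the substitution $\tau=K\tau'$, $\xi'=\tau'\eta$ gives
\[
G_K=K\int g(\eta,\eta\cdot y+Kt/\delta)\,d\eta,\qquad
g(\eta,s)=(2\pi)^{-d}\int\widehat F(\tau'\eta,K\tau')\,\vartheta(|\tau'|)\,|\tau'|^{d-1}e^{i\tau's}\,d\tau' .
\]
Step 1 applies with $L=1$ and proves the claim.

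\emph{Step 3: curved case.} For $K=1,2,4,\dots$, let $G_K$ have Fourier transform $\vartheta(|\xi|/K)\widehat G(\xi)$. The remainder $G-\sum_KG_K$ has bounded derivatives of all orders. After a cutoff away from $\overline\Omega$, it is covered by Step 2 with $\delta=1$. By \eqref{eq:stationary}, the pieces with $K>H/\delta$ can be dropped. For the others, polar coordinates and a partition of unity on the sphere express $G_K$ as $\delta K^{1+\gamma}$ times a finite sum of integrals \eqref{eq:ridge}, with
\[
\ell=K\big(\omega\cdot x-\Pi(\omega)\big),\qquad\omega=\omega(\eta)\in\mathbb S^{d-1}.
\]
The point $y_\omega=\nabla\Pi(\omega)$ is the point of $\pp\Omega$ with outward normal $\omega$. Uniform convexity gives $|x-y_\omega|^2\le C(|\omega\cdot x-\Pi(\omega)|+h)$ on $\Omega_h$. Therefore
\[
|\nabla_\eta\ell|\le CK|x-y_\omega|\le CK^{1/2}(|\ell|+Kh)^{1/2},
\]
while the higher derivatives of $\ell$ are $O(K)$. Since $Kh\le H$, condition \eqref{eq:phase} holds with $L=(KH)^{1/2}$. Step 1 yields $H^CK^\gamma$ neurons with coefficients $O(\delta K)=O(H)$ and inner parameters $O(H/\delta)$.
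\end{proof}

An error $h^q$ in $v$ and $\vphi$ on $\Omega_h$ changes the residuals in \eqref{eq:loss} by $O(h^{q-1})$, uniformly in $\Omega$. In our constructions we may thus work with layers and replace them by networks at the end.

\section{Convergence in the energy norms}\label{sec:energy}

We start from an inverse inequality. Let $M_iF(x):=\frac1{2h}\int_{-h}^hF(x+se_i)\,ds$, so that $D_i=\pp_iM_i=M_i\pp_i$.

\begin{lemma}[consistency of the differences]\label{lem:inverse}
Assume $hRH\le1$. If $(u,\vphi)$ is a trial pair with $|\vTheta|\le R$ and $F$ is a component of $\nabla u$ or of $\vphi$, then
\[
\|M_iF-F\|\le Ch^2(RH)^2(\|F\|+1),\qquad\|D_iF-\pp_iF\|\le Ch^2(RH)^3(\|F\|+1).
\]
\end{lemma}
\begin{proof}
Lemma \ref{lem:split} with $K=R$ gives $\|F\|_{C^l}\le C_lR^{l+3}$ near $\overline\Omega$. Let $\rho=(RH)^{-1}\ge h$, and fix $p>3$ with $R^3H^{-p}\le1$. We cover $\Omega$ by balls $B$ of radius $\rho$, centered in $\Omega$ and with bounded overlap. If $P$ is the Taylor polynomial of $F$ of degree $p-1$ at the center of $B$, then $|\nabla^l(F-P)|\le C\rho^{-l}$ on $2B$ for $l\le3$. As $B\cap\Omega$ contains a ball of radius $c\rho$, the equivalence of norms on polynomials yields
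\[
\sup_{2B}|\nabla^lF|\le C\rho^{-l}\big(\rho^{-d/2}\|F\|_{L^2(B\cap\Omega)}+1\big),\qquad l\le3 .
\]
On $B$, the two errors in the statement are at most $Ch^2\sup_{2B}|\nabla^lF|$, with $l=2$ and $l=3$ respectively. We square, integrate and sum over the balls.
\end{proof}

\begin{proof}[Proof of Theorem \ref{teo:energy}]
Let $\alpha<1$ and choose $\eps$ so that $hRH\to0$. The field $\bar\vphi_h$ with components $M_i\phi_{h,i}$ satisfies $\Div\bar\vphi_h=\Div_h\vphi_h$. By Lemma \ref{lem:inverse},
\[
\|\bar\vphi_h-\vphi_h\|+\calL(u_h,\bar\vphi_h)^{1/2}\le\calL_h(u_h,\vphi_h)^{1/2}+o(1)\big(\|\nabla u_h\|+\|\vphi_h\|+1\big).
\]
We apply \eqref{eq:coercive} to $(u_h,\bar\vphi_h)$ and absorb the last term. This proves convergence in $H^1\times L^2$. If $\alpha<2/3$, we can also arrange $h^2(RH)^3\to0$. Then $\|\Div\vphi_h-\Div_h\vphi_h\|\to0$, which gives convergence in $H(\Div;\Omega)$.

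For the negative statements we perturb a convergent minimizing family of order $\alpha/2$. Take a hyperplane through $\Omega$ whose normal satisfies $\nu_1\nu_2(\nu_2^2-\nu_1^2)\ne0$. Fix $F(y,T)\in C_c^\infty$, $F\ne0$, whose $y$-support lies inside $\Omega$. Let $G=F(y,t/\delta)$ and $\delta=h^\beta$.

If $\alpha>1$, choose $1<\beta<\min\{\alpha,2\}$ and $U=\delta^{1/2}G$. Then $\|\nabla_hU\|\le C\|U\|/h\le C\delta/h\to0$, whereas $\|\nabla U\|$ tends to a positive limit. The function $U/\dD$ is a flat $\delta$-layer.

If $\alpha>2/3$, choose $2/3<\beta<\min\{\alpha,1\}$ and $\bm\Phi=\delta^{7/2}h^{-2}(D_2G,-D_1G,0,\dots,0)$. Its components are flat $\delta$-layers, $\Div_h\bm\Phi=0$, and $\|\bm\Phi\|\le C\delta^3h^{-2}\to0$. From $D_i=\pp_i+\frac{h^2}6\pp_i^3+O(h^4\pp_i^5)$ we obtain
\[
\Div\bm\Phi=\tfrac16\,\delta^{-1/2}\nu_1\nu_2(\nu_2^2-\nu_1^2)\,(\pp_T^4F)(y,t/\delta)+o(1)\qquad\text{in }L^2(\Omega),
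\]
so that $\|\Div\bm\Phi\|$ tends to a positive limit.

Lemma \ref{lem:cost} replaces $(U,0)$ or $(0,\bm\Phi)$ by a trial pair with $|\vTheta|\le H^C/\delta=o(R)$. The lower bounds survive this replacement, as one sees by testing with $\nabla U$ or $\Div\bm\Phi$ and integrating by parts. Adding this pair to the convergent family concludes the proof.
\end{proof}

\section{Loss of the boundary condition}\label{sec:loss}

\subsection{Decaying modes}
For a unit vector $\nu$ we have $h^2\Delta_he^{-\lambda\nu\cdot x/h}=P_\nu(\lambda)e^{-\lambda\nu\cdot x/h}$, where
\[
P_\nu(\lambda):=\sum_{i=1}^d\sinh^2(\nu_i\lambda).
\]
The next lemma identifies the directions that admit a layer like \eqref{eq:golden}.

\begin{lemma}[zeros of the symbol]\label{lem:zeros}
The function $P_\nu$ has a zero with positive real part if and only if $\nu$ is oblique.
\end{lemma}
\begin{proof}
The vector $\nu$ fails to be oblique exactly when its nonzero components have the same modulus. In that case $P_\nu$ is a multiple of a single $\sinh^2$, and its zeros are imaginary.

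Conversely, suppose that there is no zero with positive real part. Since $P_\nu$ is even, all zeros of $Q(\tau):=-P_\nu(i\tau)=\sum_i\sin^2(\nu_i\tau)$ are real. They form the discrete group $\{\tau:\nu_i\tau\in\pi\mathbb Z\ \forall i\}$ and they are all double. If this group were trivial, $Q(\tau)/\tau^2$ would be an even entire function of order at most one without zeros. By Hadamard's theorem it would be constant, which is impossible because $Q$ is bounded on $\R$. Hence the group is $\tau_1\mathbb Z$ for some $\tau_1>0$, and the same argument gives $Q(\tau)=c\sin^2(\pi\tau/\tau_1)$. Comparing frequencies, every nonzero $|\nu_i|$ equals $\pi/\tau_1$.
\end{proof}

\subsection{Layers that the loss does not see}
We now bring arbitrary boundary values down to zero without changing the residuals.

\begin{lemma}[oblique layers]\label{lem:layer}
Let $\Gamma\subset\pp\Omega$ be nonempty and relatively open, with oblique normal at every point. Assume that $\Gamma$ is flat or that $\Omega$ is uniformly convex. Then there is a ball $B$ centered on $\Gamma$ with the following property. For every $w\in C_c^\infty(B)$ and $q>0$ there are functions $U_h=\dD V_h$ such that $V_h$ and the components of $\nabla_hU_h$ are $h$-layers, and
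\[
\|U_h-w\|\le Ch^{1/2},\qquad\sup_\Omega|\Delta_hU_h-\Delta_hw|\le Ch^q .
\]
\end{lemma}
\begin{proof}
Among all pairs $(y,\lambda)$ with $y\in\Gamma$, $\operatorname{Re}\lambda>0$ and $P_{\nu(y)}(\lambda)=0$, choose one, $(x_0,\lambda_0)$, for which the multiplicity $m$ of the zero is least. By Rouch\'e's theorem, for $y$ near $x_0$ there are $m$ zeros near $\lambda_0$, and by minimality they coincide. Their common value $\lambda(y)$ is a simple zero of $P_{\nu(y)}^{(m-1)}$, so it is smooth in $y$. We fix a small coordinate cylinder about $x_0$ in which $\operatorname{Re}\lambda(y)\ge c>0$, the domain is $\{t>0\}$, and $\dD/t$ is smooth and positive. Let $B$ be a ball about $x_0$ that is compactly contained in it.

Write $T=t/h$. Let $\mathcal P$ be the space of polynomials in $T$ whose coefficients are smooth functions of $y$, supported in $\supp w\cap\Gamma$. The functions $y(x\pm2he_i)$ and $(t(x\pm2he_i)-t(x))/h$ are smooth in $(y,t,h)$, and at $h=0$ they equal $y$ and $\pm2\nu_i(y)$. The function $T\big(\lambda(y(x\pm2he_i))-\lambda(y)\big)$ is also smooth in $(y,t,h)$, and it vanishes at $t=0$. Consequently, for $S\in\mathcal P$, the expression $e^{\lambda T}h^2\Delta_h(Se^{-\lambda T})$ is a polynomial in $T$ with coefficients smooth in $(y,t,h)$. Taylor's formula in $(t,h)=h(T,1)$ gives, for every $J$,
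\begin{equation}\label{eq:wkb}
h^2\Delta_h\big(Se^{-\lambda T}\big)=e^{-\lambda T}\Big(\sum_{j<J}h^j\mathcal T_jS+O\big(h^J(1+|T|)^{J+\deg S}\big)\Big),
\end{equation}
with linear maps $\mathcal T_j:\mathcal P\to\mathcal P$ and $\mathcal T_0=P_{\nu(y)}(\lambda(y)-\pp_T)$.

The map $\mathcal T_0$ is $\pp_T^m$ composed with an invertible map of $\mathcal P$. Hence it is onto, and it annihilates the elements that do not depend on $T$. We can therefore choose $S_j\in\mathcal P$ recursively so that
\[
S_0=-w|_\Gamma,\qquad\mathcal T_0S_j=-\sum_{i=1}^j\mathcal T_iS_{j-i},\qquad S_j|_{T=0}=0\quad(j\ge1).
\]
Let $\chi_1(t)$ be a cutoff with small support that equals $1$ near $0$. Let $\chi_2$ be smooth, with $\chi_2=0$ on $(-\infty,-4]$ and $\chi_2=1$ on $[-3,\infty)$. We take $J\ge q+2$ and set
\[
U_h:=w+\chi_1(t)\chi_2(T)\operatorname{Re}\sum_{j<J}h^jS_j(y,T)e^{-\lambda(y)T}.
\]
Stencils centered in $\Omega$ only reach $T\ge-2$, and $\chi_1$ causes exponentially small errors. Thus \eqref{eq:wkb} gives $\Delta_h(U_h-w)=O(h^{J-2})$ in $\Omega$.

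All derivatives of $U_h-w$ in $(y,T)$ are $O(e^{-c|T|/2})$, and the same holds for its translates by $\pm he_i$. This proves the $L^2$ bound and shows that the components of $\nabla_hU_h$ are $h$-layers. Finally, $U_h$ vanishes at $t=0$ and $|\pp_y^\beta\pp_t^lU_h|\le C(h+|t|)^{-l}$. It follows that $U_h/t$ is an $h$-layer, and so is $V_h=U_h/\dD$.
\end{proof}

On the faces of a box there are no such modes, and the layer has to be repeated periodically. The next lemma treats the three geometries together.

\begin{lemma}[removal of the boundary condition]\label{lem:removal}
In each case of Theorem \ref{teo:main}, let $\alpha>\alpha_*$. There is a ball $B$ centered on $\pp\Omega$ such that, for every $w\in C_c^\infty(B)$, there are trial pairs with $|\vTheta_h|=o(h^{-\alpha})$ and
\[
u_h\to w,\qquad\vphi_h-\nabla_hu_h\to0,\qquad\Div_h\vphi_h\to\Delta w\qquad\text{in }L^2(\Omega).
\]
\end{lemma}
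\begin{proof}
In the first and third cases Lemma \ref{lem:layer} applies, because only finitely many directions are not oblique. Lemma \ref{lem:cost} replaces $(U_h,\nabla_hU_h)$ by a trial pair with $|\vTheta|^2\le H^Ch^{-2-\gamma}=H^Ch^{-2\alpha_*}$, and we take $\eps$ small.

For a box, we may assume that a face lies in $\{x_1=0\}$. Let $B$ be a small ball centered in the interior of that face, on whose closure $\dD/x_1$ is smooth and nonzero. Fix $\chi\in C_c^\infty((-1,1))$ with $\chi(0)=1$, let $\delta=h/H$, and set
\[
U_h:=\varpi(x_1)\,w,\qquad\varpi(s):=1-\sum_{m\in\mathbb Z}\chi\Big(\frac{s-2hm}\delta\Big).
\]
Because $\varpi$ is $2h$-periodic,
\[
D_1U_h=\varpi(x_1+h)D_1w,\qquad D_iU_h=\varpi(x_1)D_iw\quad(i\ge2),\qquad\Delta_hU_h=\varpi(x_1)\Delta_hw .
\]
Moreover, $\varpi$ is bounded and tends to $1$ in $L^2_{loc}$. Hence $U_h\to w$ and $\Delta_hU_h\to\Delta w$ in $L^2(\Omega)$.

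The function $U_h/\dD$ is the sum of $(1-\chi(x_1/\delta))w/\dD$ and of $O(1/h)$ terms with $m\ne0$. Each of these is a $\delta$-layer along a hyperplane $\{x_1=2hm\}$, with uniform constants. Likewise, each component of $\nabla_hU_h$ is a sum of $O(1/h)$ flat $\delta$-layers. Lemma \ref{lem:cost} replaces $(U_h,\nabla_hU_h)$ by a trial pair with $|\vTheta|^2\le H^Ch^{-3}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{teo:main}(ii)]
Take $B$ and $w$ as in Lemma \ref{lem:removal}, and let $W$ be harmonic in $\Omega$ with $W-w\in H^1_0(\Omega)$. The function $\tilde u=u_0+W-w$ satisfies $(\tilde u,\nabla\tilde u)\in H^1_0(\Omega)\times H(\Div;\Omega)$ and $\Delta\tilde u=-f-\Delta w$. We approximate this pair by fixed trial pairs and add the pairs of Lemma \ref{lem:removal}. A diagonal argument gives a minimizing family of order $\alpha$ with $u_h\to u_0+W$ in $L^2(\Omega)$.

By another diagonal argument, the set of limits of minimizing families of order $\alpha$ is closed in $L^2_{loc}(\Omega)$. It remains to see that the functions $W$ are dense in this topology among all harmonic functions. This is a classical Runge argument. Let $g\in L^2(\Omega)$ have compact support and be orthogonal to every such $W$, and let $z\in H^1_0(\Omega)$ solve $-\Delta z=g$. Testing with $W-w$ gives $\int_\Omega\nabla z\cdot\nabla w=\int_\Omega gw$ for all $w\in C_c^\infty(B)$. The extension of $z$ by zero is therefore harmonic near the center of $B$, and hence vanishes there. Since $\pp\Omega$ is connected and Lipschitz, unique continuation shows that $z$ vanishes near all of $\pp\Omega$. Thus $g=-\Delta z$ is orthogonal to every harmonic function, and the Hahn--Banach theorem concludes the proof.
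\end{proof}

\section{Convergence below the critical exponent}\label{sec:below}

When $\alpha_*=1$, Theorem \ref{teo:main}(i) follows from Theorem \ref{teo:energy}. We treat the other two cases by duality. Let $(u,\vphi)=(\dD v,\vphi)$ be a minimizing family of order $\alpha$, where we omit the index $h$, and write
\[
\bm r:=\vphi-\nabla_hu,\qquad r_0:=\Div_h\vphi+f .
\]
If $z_h\in C_c^\infty(\Omega)$ vanishes within distance $3h$ of $\pp\Omega$, two summations by parts give
\begin{equation}\label{eq:duality}
\Big|\int_\Omega u\,\Delta_hz_h+\int_\Omega fz_h\Big|=\Big|\int_\Omega\big(\bm r\cdot\nabla_hz_h+r_0z_h\big)\Big|\le\calL_h(u,\vphi)^{1/2}\|z_h\|_{H^1(\Omega)} .
\end{equation}
We must choose $z_h$ so that the boundary part of $\Delta_hz_h$ has little effect on $u$. Given a large even integer $p$, we fix $\varrho\in C_c^\infty((3,4))$ with
\[
\int\varrho=1,\qquad\int T^l\varrho(T)\,dT=0\quad(1\le l\le p),
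\]
and we set $\kappa(T):=\int_{-\infty}^T\varrho$.

\subsection{Uniformly convex domains}
Taylor's formula gives the expansion
\begin{equation}\label{eq:taylor}
\Delta_h\sim\sum_{i\ge0}h^{2i}Q_i,\qquad Q_i=\frac{2\cdot4^i}{(2i+2)!}\sum_{l=1}^d\pp_l^{2i+2},\qquad Q_0=\Delta .
\end{equation}

\begin{lemma}[test functions]\label{lem:test}
Let $\Omega$ be uniformly convex, let $g\in C_c^\infty(\Omega)$, and let $z\in H^1_0(\Omega)$ solve $-\Delta z=g$. There are functions $z_h$ as in \eqref{eq:duality}, bounded in $H^1(\Omega)$ and tending to $z$ in $L^2(\Omega)$, such that $E_h:=\dD(\Delta_hz_h+g)$ has the following properties.
\begin{enumerate}
\item[(a)] $E_h=F_h(y,t/h)+O(h^p)$ uniformly in $\Omega$, with $F_h$ bounded in $C_c^\infty(\pp\Omega\times(0,8))$.
\item[(b)] If $1\le K\le1/h$ and $\|V\|_{C^l}\le C_lK^l$ near $\overline\Omega$ for all $l$, then $|\int_\Omega E_hV|\le CK^2(hK)^p$.
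\end{enumerate}
\end{lemma}
\begin{proof}
Let $\delta_0$ be the Dirac mass. For $m\ge-1$, let $\calS_m$ consist of the distributions
\[
G\,1_\Omega+\sum_{l=0}^mG_l\,\delta_0^{(l)}(t),\qquad G,G_l\in C^\infty(\R^d),
\]
and let $\calS_{-2}$ consist of those $G1_\Omega$ with $G=0$ on $\pp\Omega$. Differentiation maps $\calS_m$ into $\calS_{m+1}$.

We claim that for every $S\in\calS_m$, $m\ge2$, there is $Z\in\calS_{m-2}$ with $\dD(\Delta Z-S)=0$. Indeed, $\Delta(G_l\delta_0^{(l-2)}(t))$ equals $G_l\delta_0^{(l)}(t)$ modulo $\calS_{l-1}$. We can thus remove the terms with $l\ge2$ one at a time, and assume $S=G1_\Omega+G_0\delta_0(t)+G_1\delta_0'(t)$. Let $Y$ be a smooth extension of the solution of $\Delta Y=G$ in $\Omega$, $Y=G_1$ on $\pp\Omega$. Then $\Delta(Y1_\Omega)-S$ is a smooth multiple of $\delta_0(t)$, which is annihilated by $\dD$. This proves the claim.

Starting from $Z_0=z1_\Omega$, we obtain $Z_j\in\calS_{2j-2}$ such that
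\begin{equation}\label{eq:recursion}
\dD(\Delta Z_0+g)=0,\qquad\dD\sum_{i=0}^jQ_iZ_{j-i}=0\quad(j\ge1).
\end{equation}
Let $Z^h=\sum_{2j<p}h^{2j}Z_j$. We define $z_h$ by replacing, in $Z^h$, the function $1_\Omega$ by $\kappa(t/h)$ and $\delta_0^{(l)}(t)$ by $h^{-l-1}\varrho^{(l)}(t/h)$. Here $t$ is the signed distance to $\pp\Omega$.

Clearly $z_h=0$ for $t\le3h$. Recall that $z=0$ on $\pp\Omega$ and that $l\le2j-2$ in $Z_j$. Hence, for $|t|\le10h$, the function $z_h/h$ has bounded derivatives of all orders in $(y,t/h)$. For $t\ge4h$ we have $z_h=Z^h$. This gives the $H^1$ bound and the convergence to $z$.

As in the proof of Lemma \ref{lem:layer}, the translations by $\pm2he_i$ are uniformly smooth maps in the variables $(y,t/h)$. Thus $h\Delta_hz_h$ has bounded derivatives in these variables for $|t|\le8h$, and it vanishes for $t\le h$. The function $\dD/h$ has bounded derivatives there as well. For $t\ge6h$, \eqref{eq:taylor} and \eqref{eq:recursion} give $\Delta_hz_h+g=O(h^p)$. A cutoff between $t=6h$ and $t=7h$ yields (a).

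For (b), let $U=\dD V$, so that $\|\Delta_hU\|_{C^l}\le C_lK^{l+2}$. Taylor's formula in $t$ and the moment conditions on $\varrho$ give
\[
|\langle z_h-Z^h,\Delta_hU\rangle|\le C\sum_{2j<p}h^{2j+p}\|\Delta_hU\|_{C^{2j+p}}\le CK^2(hK)^p .
\]
In $\langle Z_j,\Delta_hU\rangle$ we now use the terms of \eqref{eq:taylor} with $2i+2j<p$. Since $Z_j$ has order at most $2j$, the remainders contribute $O(K^2(hK)^p)$ to $\langle Z^h,\Delta_hU\rangle$. By \eqref{eq:recursion}, the main terms add up to $-\int gU$. As $\int E_hV=\langle z_h,\Delta_hU\rangle+\int gU$, property (b) follows.
\end{proof}

Slow neurons do not see $E_h$ because of (b). Steep neurons see little of it because the boundary is curved.

\begin{proof}[Proof of Theorem \ref{teo:main}(i) for uniformly convex domains]
Let $g$, $z$ and $z_h$ be as in Lemma \ref{lem:test}. By \eqref{eq:duality} and $\int fz=\int u_0g$,
\[
\int_\Omega(u-u_0)g=\int_\Omega E_hv+o(1).
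\]
We split $v$ as in Lemma \ref{lem:split}, with $K=(hH)^{-1}$. Property (b) gives $|\int E_hv_K|\le CR^2K^2H^{-p}$.

Consider a steep neuron $\sigma(a\cdot x+c)$. Fix $\chi\in C_c^\infty(\R)$ with $\chi=1$ on $[-1,1]$. Write $\sigma=\sigma_1+\sigma_2$, where $\sigma_1$ is obtained from $\sigma$ by the Fourier multiplier $\chi(|a|\tau/K)$. The function $\sigma_1(a\cdot x+c)$ satisfies the hypothesis of (b). The function $\sigma_2$ is uniformly bounded, and its Fourier transform is an integrable function that vanishes for $|\tau|<K/|a|$ and is at most $C/|\tau|$. By (a) and \eqref{eq:stationary},
\[
\Big|\int_\Omega E_h\,\sigma_2(a\cdot x+c)\,dx\Big|\le Ch^p+C\int_{K/|a|}^\infty h\,(\tau|a|)^{-\gamma}\frac{d\tau}\tau\le Ch^p+ChK^{-\gamma}.
\]
The steep neurons have $\sum|b_j|\le R^2/K$. Altogether,
\[
\Big|\int_\Omega E_hv\Big|\le CR^2\big(h^{-2}H^{-p}+h^p+h^{2+\gamma}H^{1+\gamma}\big).
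\]
Since $2\alpha<2\alpha_*=2+\gamma$, this tends to zero if we take first $\eps$ small and then $p$ large.
\end{proof}

\subsection{Boxes}
A single steep neuron can follow a whole face of a box, so the previous argument stops at $\alpha=1$. Instead, we show that an oscillation at a face must be repeated with period $2h$, and that there are too few steep neurons to repeat it. The side lengths play no role, and we take $\Omega=(0,1)^d$. We write $x=(x_1,x')$ and $\operatorname{d}(s):=\min\{s,1-s\}$.

We first prove that, after integration in $x'$, a neuron is rough only near boundedly many values of $x_1$.

\begin{lemma}[averages of a neuron]\label{lem:average}
Let $\psi$ be smooth on $[0,1]\times(0,1)^{d-1}$ and compactly supported in $x'$. Assume $|\pp_1^j\pp_i^l\psi|\le C_{j,l}\operatorname{d}(x_i)^{-l}$ for $i\ge2$ and all $j,l$. Given $a$ with $a_1\ne0$ and $c\in\R$, let
\[
N(x_1)=\int\sigma(a\cdot x+c)\psi(x)\,dx',\qquad X=\big\{-(c+a'\cdot e)/a_1:e\in\{0,1\}^{d-1}\big\}.
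\]
If $0<\rho\le1$ and $\dist(x_1,X)\ge\rho$, then $|N^{(p)}(x_1)|\le C\rho^{-p}$, with $C$ independent of $a$ and $c$.
\end{lemma}
\begin{proof}
For $i\ge2$, set $\rho_i=\rho|a_1|/(4d|a_i|)$ and $\chi_i=\chi(x_i(1-x_i)/\rho_i)$. Here $\chi$ is smooth, equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$, and $\chi_i=1$ if $a_i=0$. We insert the partition
\[
1=\prod_i\chi_i+\sum_i(1-\chi_i)\prod_{l<i}\chi_l
\]
and use Leibniz's rule. It suffices to consider the terms where $1\le j\le p$ derivatives fall on $\sigma$.

On the support of $\prod_i\chi_i$ we have $\operatorname{d}(x_i)\le2\rho_i$ for all $i$. Comparing $x'$ with the nearest vertex $e$, we find $|a\cdot x+c|\ge|a_1|\rho/2$. Since $\sigma'$ is a Schwartz function, $|a_1^j\sigma^{(j)}(a\cdot x+c)|\le C\rho^{-j}$.

On the support of $1-\chi_i$ we have $\operatorname{d}(x_i)\ge\rho_i/2$. There we write $\pp_1^j\sigma(a\cdot x+c)=(a_1/a_i)^j\pp_i^j\sigma(a\cdot x+c)$ and integrate by parts in $x_i$. The result is at most $C(|a_1|/(|a_i|\rho_i))^j\le C\rho^{-j}$.
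\end{proof}

\begin{proof}[Proof of Theorem \ref{teo:main}(i) for boxes]
Since $\alpha<3/2$, we can choose $\eps$ and then $p$ so that
\begin{equation}\label{eq:choice}
R^2h^3H^6\le1,\qquad R^2H^{-p}\le h .
\end{equation}
Let $s_k(x)=\prod_i\sin(\pi k_ix_i)$, $k\in\mathbb N^d$. We shall prove that, for some $n_0$ and some $\epsilon_h\to0$ independent of $k$,
\begin{equation}\label{eq:goal}
\Big|\int_\Omega(u-u_0)s_k\Big|\le|k|^{n_0}\epsilon_h .
\end{equation}
This suffices, because functions in $C_c^\infty(\Omega)$ have rapidly decreasing sine coefficients. Lemma \ref{lem:split} gives
\begin{equation}\label{eq:crude}
|u(x)|\le CR^2\dist(x,\pp\Omega)\qquad\text{in }\Omega,
\end{equation}
which implies \eqref{eq:goal} for $|k|>H$ if $n_0$ is large. We therefore assume $|k|\le H$. Unless stated otherwise, constants below may grow polynomially in $|k|$. For a kernel $\theta$ we write $\theta_\delta(x)=\delta^{-1}\theta(x/\delta)$.

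\emph{Step 1: one-dimensional test functions.} Let $s(x)=\sin(\pi k_ix)$ and $\mu_i=h^{-2}\sin^2(\pi k_ih)$, and let $D$ be the central difference on $\R$. Then $(D^2+\mu_i)s=0$. For $\tilde s=s\,\kappa(\cdot/h)$ it follows that $(D^2+\mu_i)\tilde s=h^{-1}B(\cdot/h)$, where $B$ is bounded and supported in $[1,6]$. Moreover,
\[
4h^2\,s\,(D^2+\mu_i)\tilde s=J(\cdot+h)-J(\cdot-h),\qquad J(x):=s(x-h)\tilde s(x+h)-s(x+h)\tilde s(x-h),
\]
and $J$ has compact support. Hence $\int B(T)\sin(\pi k_ihT)\,dT=0$, and therefore $\int TB(T)\,dT=O(h^2)$.

Let $\bar D$ be the central difference of step one. The polynomials $\bar D^2T^l$, $2\le l\le p$, are linearly independent. We can thus choose $\Lambda$, bounded in $C_c^\infty((3,4))$, so that $\bar D^2\Lambda$ and $B$ have the same moments of orders $2,\dots,p$. Then
\[
B=\bar D^2\Lambda+A_0\varrho+A_1\varrho'+\theta^*,\qquad A_0=O(1),\quad A_1=O(h^2),
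\]
where $\theta^*$ is bounded, is supported in $[1,6]$, and has vanishing moments of orders $0,\dots,p$.

Let $\zeta_i$ equal $\tilde s-h\Lambda(\cdot/h)$ on $(-\infty,\frac12]$, and define it on $[\frac12,\infty)$ by the same construction at the endpoint $1$. It is supported in $[3h,1-3h]$. On $(0,1)$ it differs from $s$ only where $\operatorname{d}(x)\le4h$, and there by $O(h)$. It satisfies $|\zeta_i'|\le C$ and $|\zeta_i^{(l)}|\le C_l\operatorname{d}(x)^{-l}$. Finally,
\begin{equation}\label{eq:beta}
(D^2+\mu_i)\zeta_i=\beta_i^0+\beta_i^1,\qquad\beta_i^0=A_0\varrho_h+\theta^*_h+O(h),
\end{equation}
where $\beta_i^0$ is supported in $[h,6h]$ and $\beta_i^1$ is its counterpart at $1$.

\emph{Step 2: reduction to one face.} We use \eqref{eq:duality} with $z_h=\prod_i\zeta_i(x_i)$. By \eqref{eq:crude}, $\int u(z_h-s_k)=O(R^2h^3)$. With $\mu=\sum_i\mu_i$, we obtain
\[
\mu\int_\Omega us_k=\int_\Omega fs_k+\sum_i\int_\Omega u\,(\beta_i^0+\beta_i^1)(x_i)\prod_{l\ne i}\zeta_l(x_l)\,dx+O\big(\calL_h^{1/2}+R^2h^3+h\big).
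\]
Here $\mu\ge1$, $\mu=\pi^2|k|^2+O(h^2)$, and $\int fs_k=\pi^2|k|^2\int u_0s_k$. All $2d$ face terms are treated alike. Set
\[
\omega(x')=\prod_{i\ge2}\zeta_i(x_i),\qquad\bar u(x_1)=\int u\,\omega\,dx',\qquad\bar\phi(x_1)=\int\phi_1\,\omega\,dx' .
\]
We must show that $\int\bar u\beta_1^0\to0$.

The $O(h)$ term in \eqref{eq:beta} contributes $O(R^2h^3)$, by \eqref{eq:crude}. Choose $\delta_*\in[h^{3/2},2h^{3/2})$ so that $h/\delta_*$ is a power of two, and write
\[
\varrho_h=\varrho_{\delta_*}+\sum_{\delta=h,\,h/2,\dots,2\delta_*}(\varrho_\delta-\varrho_{\delta/2}).
\]
The boundary condition gives $\bar u(0)=0$, and $\|\bar u\|_{C^p}\le CR^{p+2}$. Therefore $|\int\bar u\varrho_{\delta_*}|\le CR^2(R\delta_*)^p\le Ch$. There remain $O(|\log h|)$ terms, and it suffices to prove that
\begin{equation}\label{eq:claim}
\Big|\int\bar u\,\theta_\delta\Big|\le C\big(h^{1/4}+H^{-1}\big),\qquad h^{3/2}\le\delta\le h,
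\end{equation}
whenever $\theta$ is bounded, is supported in $[1,6]$, and has vanishing moments of orders $0,\dots,p$.

\emph{Step 3: most translates are small.} For $m\ge0$, define
\[
U_m=\int\bar u(2hm+x)\theta_\delta(x)\,dx,\qquad\Phi_m=\int\bar\phi(2hm+h+x)\theta_\delta(x)\,dx .
\]
We split $v$ as in Lemma \ref{lem:split}, with $K=(\delta H)^{-1}$. There are at most $R^2\delta^2H^2$ steep neurons. To each of them we apply Lemma \ref{lem:average} with $\psi=\dD\omega$ and $\rho=\delta H$. If $a_1=0$, its conclusion holds trivially with $X=\emptyset$. Hence $|\bar u^{(p)}|\le CR^2(\delta H)^{-p}$ on $[0,1]$, except within distance $\delta H$ of at most $2^{d-1}R^2\delta^2H^2$ points. By the moment conditions and \eqref{eq:choice},
\begin{equation}\label{eq:good}
|U_m|\le CR^2H^{-p}\le Ch
\end{equation}
for all but at most $M$ of the indices $m\le1/(4h)$, where $M:=\lceil C_d(1+R^2\delta^2H^3)\rceil$ and $C_d$ depends only on $d$. By \eqref{eq:choice}, $hMH\to0$ uniformly in $k$ and $\delta$. In particular, there are indices $m_1\in[0,M]$ and $m_2\in[2M,3M]$ that satisfy \eqref{eq:good}.

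\emph{Step 4: propagation to the face.} We integrate the definitions of $\bm r$ and $r_0$ against $\omega$, and sum by parts in $x'$. On $(0,1)$ this gives
\[
D\bar u=\bar\phi+g_1,\qquad D\bar\phi=\mu'\bar u+g_2-e,
\]
where $\mu'=\sum_{i\ge2}\mu_i\le\pi^2H^2$ and
\[
g_1=-\int r_1\omega\,dx',\qquad g_2=\int\Big((r_0-f)\omega+\sum_{i\ge2}r_iD_i\omega\Big)dx',\qquad e=\int u\,\Big(\sum_{i\ge2}D_i^2+\mu'\Big)\omega\,dx' .
\]
The functions $g_1$ and $g_2$ are bounded in $L^2(0,1)$. Testing with translates of $\theta_\delta$, we find
\begin{equation}\label{eq:recurrence}
U_{m+1}-U_m=2h(\Phi_m+\xi_m),\qquad\Phi_m-\Phi_{m-1}=2h(\mu'U_m+\eta_m),
\end{equation}
for indices between $0$ and $3M$. Here $\xi_m$ and $\eta_m$ are the corresponding integrals of $g_1$ and $g_2-e$.

The supports of the translates have bounded overlap, and $\|\theta_\delta\|_{L^2}\le C\delta^{-1/2}$. Thus $g_1$ and $g_2$ contribute at most $C(M/\delta)^{1/2}$ to $\sum|\xi_m|$ and $\sum|\eta_m|$, respectively.

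By \eqref{eq:beta}, the weight in $e$ is bounded in $L^1(dx')$ and is supported within $6h$ of the other faces. There, $\dD$ and all its $x_1$-derivatives are $O(h)$. As $\sigma$ has bounded variation, the $j$-th neuron contributes to $e$ a function of total variation at most $Ch|b_j|$ on $[0,1]$. Since $\int\theta=0$, the steep neurons contribute at most $Ch\sum|b_j|\le CR^2h^2H$ to $\sum|\eta_m|$. The slow part $v_K$ contributes at most $CMR^2H^{-p}\le C$. Consequently,
\begin{equation}\label{eq:sources}
\sum|\xi_m|+\sum|\eta_m|\le C\big((M/\delta)^{1/2}+R^2h^2H+1\big).
\end{equation}

Let $U_*=\max|U_m|$ and $\Phi_*=\max|\Phi_m-\Phi_0|$, over $0\le m\le3M$. The second equation in \eqref{eq:recurrence} gives
\[
\Phi_*\le6hM\mu'U_*+2h\sum|\eta_m| .
\]
Summing the first one from $m_1$ to $m_2-1$, we obtain
\[
2hM|\Phi_0|\le|U_{m_1}|+|U_{m_2}|+6hM\Phi_*+2h\sum|\xi_m| .
\]
Summing it between $m_1$ and an arbitrary index gives $U_*\le|U_{m_1}|+6hM(|\Phi_0|+\Phi_*)+2h\sum|\xi_m|$. Hence, with an absolute constant $C_0$,
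\[
U_*\le C_0\Big(|U_{m_1}|+|U_{m_2}|+h\sum|\xi_m|+h^2M\sum|\eta_m|+\mu'(hM)^2U_*\Big).
\]
The last term is absorbed because $hMH\to0$. By \eqref{eq:good}, \eqref{eq:sources} and \eqref{eq:choice},
\[
|U_0|\le C\big(h+h(M/\delta)^{1/2}+R^2h^3H\big)\le C\big(h^{1/4}+Rh^{3/2}H^{3/2}+R^2h^3H\big)\le C\big(h^{1/4}+H^{-1}\big).
\]
This is \eqref{eq:claim}, and the proof is complete.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

With finite differences, the parameter bound in the deep FOSLS method has a second role. Besides controlling the quadrature error, it is what makes the strongly imposed boundary condition act on the solution. We have identified the admissible growth of this bound for three classes of domains. The critical exponents themselves are not covered, and for $1\le\alpha<\alpha_*$ we prove convergence only in the sense of distributions. Our examples are approximate minimizers. We do not claim that exact minimizers, or the iterates of a particular optimizer, behave in the same way.

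\begin{remark}[Monte Carlo quadrature]
Let $\calL_{h,N}$ be the approximation of \eqref{eq:loss} by $N$ independent uniform points. Our examples do not depend on these points, so $\mathbb E\,\calL_{h,N}=\calL_h\to0$ for any choice of $N=N(h)$. Neither more points nor a fresh validation sample keeps their loss away from zero. Conversely, for fixed $h$, width and $R$, the integrand is Lipschitz in $\vTheta$ with an integrable constant. Hence, almost surely, $\calL_{h,N}\to\calL_h$ uniformly on $\{|\vTheta|\le R\}$. Our convergence statements therefore apply when $N\to\infty$ first, as in \cite{BB}.
\end{remark}

\begin{remark}[size of the spurious loss]
The loss of a wrong solution can be smaller than the consistency error. Let $\Omega$ be uniformly convex, $f\in C^\infty(\overline\Omega)$, $\alpha>(d+3)/4$ and $q>0$. Take $w$ and $U_h$ from Lemma \ref{lem:layer}, with $w\not\equiv0$ on $\pp\Omega$, and let $W$ be the harmonic function with the boundary values of $w$. Set $w_0=u_0+W$, and let $w_j\in H^1_0(\Omega)$ solve $\Delta w_j=-\sum_{i=1}^jQ_iw_{j-i}$. We extend these functions smoothly and put
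\[
\widetilde U_h=\Big(\sum_{2j<q}h^{2j}w_j-w\Big)+U_h .
\]
By \eqref{eq:taylor}, $\Delta_h\widetilde U_h+f=O(h^q)$ in $\Omega$. The term in parentheses is $\dD$ times a function that is uniformly smooth near $\overline\Omega$. Lemma \ref{lem:cost} therefore turns $(\widetilde U_h,\nabla_h\widetilde U_h)$ into a minimizing family of order $\alpha$ that converges to $u_0+W\ne u_0$ in $L^2(\Omega)$. Its residuals are $O(h^q)$ at every point of $\Omega$, while those of the exact solution are in general of order $h^2$.
\end{remark}

\end{document}
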